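# Error Bounds for Symmetric Convex Bodies and Their Best Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be the closed unit ball of a continuous norm on a Banach space $X$. For a finite-dimensional subspace $W$, let $\tau(K,W)$ be the least constant in the error bound $\operatorname{dist}(w,K\cap W)\le\tau\operatorname{dist}(w,K)$, $w\in W$. By a theorem of Ng and Yang, it is also the best constant for extending normal functionals from $W$ to $X$. We study how small it can be made when only the dimension $k$ of $W$ is prescribed. Some $W$ always gives $O(k)$, and $O(\sqrt k)$ if $X$ is a Hilbert space. Our main results show that both orders are optimal. For $n\ge k^2$, we construct $K$ in Euclidean $\mathbb R^n$ such that every $k$-dimensional subspace has constant at least $c\sqrt k$. For each large $k$, we construct $K$ in $\ell_1$ such that every subspace of finite dimension at least $k$ has constant at least $k/400$. Lower bounds of the same orders follow for extending positive functionals from finite-dimensional subspaces through a prescribed order unit.

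**Key words.** error bound, linear regularity, normal cone, Hahn–Banach extension, positive linear functional, random polytope

**AMS Subject Classifications.** 90C25, 90C31, 46A22, 46B07, 52A23

## 1 Introduction

This paper concerns the size of the modulus of linear regularity for a pair formed by a convex set and a subspace. Linear regularity governs the convergence rate of projection algorithms [2], and its dual descriptions were developed in [3]. Ng and Yang [12] obtained exact versions in Banach spaces. By their Theorem 4.4, a closed convex set $K$ and a closed subspace $W$ meeting it satisfy
$$\operatorname{dist}(w,K\cap W)\le\tau\operatorname{dist}(w,K),\qquad\forall w\in W,\tag{1.1}$$
if and only if every functional on $W$ that is normal to $K\cap W$ at a point extends to a normal to $K$ at that point, with norm enlarged by a factor at most $\tau$. Their Theorem 4.3 is the version for cones and positive functionals.

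These theorems identify $\tau$ without estimating it. If $K$ lies between two balls centred at the origin, the ratio of the radii is a valid constant, as in Robinson's error bound [14]. The counterexamples in [1, 4] concern particular pairs of sets. Often, however, the subspace is ours to choose, as when a constraint is discretized by a Galerkin method. For an ellipsoid or a coordinate cube in $\mathbb R^n$, a suitable subspace of any given dimension has $\tau=1$. One may therefore ask whether every symmetric convex body admits a $k$-dimensional subspace for which the extension theorem holds with an absolute constant.

We show that it does not, and we determine the optimal order of growth in $k$. Theorems 3.1 and 3.2 provide a subspace with $\tau\le\sqrt{1+ek}$ in a Hilbert space and $\tau\le ek+\sqrt{ek}$ in a Banach space. Theorem 4.1 gives a body in $\mathbb R^n$, for any $n\ge k^2$, such that all $k$-dimensional subspaces have $\tau\ge c\sqrt k$. For each large $k$, Theorem 4.2 gives an unbounded body in $\ell_1$, and a bounded one in a renorming of $c_0$, such that all subspaces of finite dimension at least $k$ have $\tau\ge k/400$. In the $c_0$ example, none of these subspaces improves on the ratio of the radii by more than a factor 5. We know of no earlier nontrivial lower bound for (1.1) that holds for all subspaces of a given dimension.

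The upper bounds come from the volume maximization used to compare widths and $s$-numbers [11, 13, 16]. In particular, Theorem 3.1 is essentially Pukhov's width inequality [13] combined with [12, Theorem 4.4]. The lower bounds do not follow from the sharpness of width inequalities. The supremum norm on $\ell_1$ or $\ell_2$ has the familiar large gaps between widths, and yet every coordinate subspace has $\tau=1$ for it.

Our Euclidean example uses random polytopes and Šidák's inequality, two tools whose use in Banach space geometry goes back to Gluskin [8, 9]. The example in $\ell_1$ is deterministic. Each sparse sign functional receives a coordinate of its own, and we show that a subspace of large finite dimension cannot keep all the coordinates it needs large.

## 2 Definitions and Preliminary Results

Throughout, $X$ is a real Banach space with closed unit ball $B_X$, and $W$ is a nonzero finite-dimensional subspace. We write $|\cdot|$ for the Euclidean norm and $\#S$ for the cardinality of $S$. A *symmetric body* in $X$ is a set $K=\{x:\nu(x)\le1\}$, where $\nu$ is a continuous norm on $X$. Such a set need not be bounded, but $K\cap W$ is compact.

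**Definition 2.1.** The number $\tau(K,W)$ is the least $\tau$ for which (1.1) holds.

**Remark 2.1.** Clearly $\tau(K,W)\ge1$. By [12, Theorem 3.1], the best modulus of linear regularity of $\{K,W\}$ lies between $\tau(K,W)$ and $2\tau(K,W)+1$. By the triangle inequality, the least $\tau'$ with $\operatorname{dist}(x,K\cap W)\le\tau'\operatorname{dist}(x,W)$ for all $x\in K$ differs from $\tau(K,W)$ by at most 1. Our orders of growth thus apply to both of these quantities.

The first lemma is the case of [12, Theorem 4.4] that we need. We include a short proof.

**Lemma 2.1.** *Let $K$ be a symmetric body and $\tau>0$. Then $\tau(K,W)\le\tau$ if and only if every $g\in W^*$ has an extension $f\in X^*$ such that*
$$\sup_Kf=\sup_{K\cap W}g\quad\text{and}\quad\|f\|\le\tau\|g\|.\tag{2.1}$$

*Proof.* Suppose (1.1) holds. Let $\|g\|=1$ and $\gamma=\sup_{K\cap W}g$. On $W$, the functional $g$ is dominated by the convex function $\gamma+\tau\operatorname{dist}(\cdot,K)$. The Hahn–Banach theorem gives a linear extension dominated by this function on $X$, and it satisfies (2.1).

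Conversely, let $w\in W\setminus K$. By separation there is a norm-one $g\in W^*$ with $\operatorname{dist}(w,K\cap W)=g(w)-\sup_{K\cap W}g$. By (2.1), this equals $f(w)-\sup_Kf\le\tau\operatorname{dist}(w,K)$. $\square$

**Remark 2.2.** Suppose $\rho_1B_X\subseteq K$ and $K\cap W\subseteq\rho_2B_X$. Hahn–Banach extension with respect to $\nu$ then gives $\tau(K,W)\le\rho_2/\rho_1$. In particular, $\tau(K,W)$ is finite.

If a norm is a maximum of functionals, a subspace may lie where several of them agree, and their average may be an extension of small norm. The next lemma removes this possibility for all subspaces at once. Its use of a null sequence to make a supremum locally finite is familiar from polyhedral renorming (cf. [7]).

**Lemma 2.2.** *Let $\theta_1,\theta_2,\dots$ be a bounded, finite or infinite sequence in $X^*$. Suppose that $\nu_0(x)=\sup_i|\theta_i(x)|$ is a norm and that the supremum is attained for each $x$. Suppose also that $X$ carries an inner product norm $|\cdot|_0\le\min\{\nu_0,\|\cdot\|\}$. Let $0<\eta<1$.*

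*Then there is a norm $\nu$ with $\nu_0\le\nu\le(1+\eta)\nu_0$ whose unit ball $K$ has the following property. If $2\le\dim W<\infty$ and*
$$J=\{i:\ \|\theta_i\|-\eta\le\tau(K,W)\,(\|\theta_i|_W\|+\eta)\},$$
*then $J\neq\emptyset$ and*
$$(1-\eta)\nu_0(w)\le\sup_{i\in J}|\theta_i(w)|,\qquad\forall w\in W.\tag{2.2}$$

*Proof.* Put $\nu_i(x)=|\theta_i(x)|+(\eta/i)|x|_0$ and $\nu=\sup_{i\ge1}\nu_i$. Let $x\ne0$. Since the supremum defining $\nu_0(x)$ is attained, $\nu(x)>\nu_0(x)$. Hence $\nu>\nu_0+\delta|\cdot|_0$ near $x$ for some $\delta>0$. Near $x$, therefore, $\nu$ is the maximum of the finitely many $\nu_i$ with $i\le\eta/\delta$.

For $i\ne l$, the closed set $\{w\in W:\nu_i(w)=\nu_l(w)\}$ has empty interior in $W$. Otherwise $|\cdot|_0$ would agree with a linear function on a nonempty open subset of $W$, which is impossible as $\dim W\ge2$. By Baire's theorem, the numbers $\nu_i(w)$ are pairwise distinct for a dense set of $w\in W\setminus\{0\}$.

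Fix such a $w$. There is an index $i$ such that $\nu=\nu_i$ on a neighbourhood of $w$ in $X$. Moreover,
$$|\theta_i(w)|\ge\nu(w)-\eta|w|_0\ge(1-\eta)\nu_0(w)>0.$$
Thus $\nu$ is differentiable at $w$, and its derivative $f$ is within distance $\eta$ of $\theta_i$ or $-\theta_i$.

The functional $g=f|_W$ has supremum 1 on $K\cap W$, attained at $w/\nu(w)$. Any extension of $g$ with supremum 1 on $K$ is a subgradient of $\nu$ at $w$, and so equals $f$. Lemma 2.1 gives $\|f\|\le\tau(K,W)\|f|_W\|$, whence $i\in J$. This proves (2.2) on a dense subset of $W$, and continuity completes the proof. $\square$

We shall use the following known facts.

**Lemma 2.3.** *Let $\xi$ be a standard Gaussian vector in a Euclidean space.*

(i) *If $F$ is $\ell$-Lipschitz and $u>0$, then $\mathbb P(F(\xi)\ge\mathbb EF(\xi)+u)\le e^{-u^2/(2\ell^2)}$.*

(ii) *An $n\times s$ matrix with independent standard Gaussian entries has expected operator norm at most $\sqrt n+\sqrt s$.*

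(iii) *For finitely many vectors $y_i$ with $|y_i|^2\le1/2$,*
$$\mathbb P\big(|\langle y_i,\xi\rangle|\le1\text{ for all }i\big)\ge\exp\Big(-2\sum_i|y_i|^2\Big).$$

(iv) *If $\varepsilon_1,\dots,\varepsilon_s$ are independent uniform signs and $|c_{il}|\le1$, then $\mathbb E\max_{i\le N}|\sum_lc_{il}\varepsilon_l|\le\sqrt{2s\log(2N)}$.*

*Proof.* See [5] for (i) and (iv), and [6] for (ii). By Šidák's inequality [15], the probability in (iii) is at least the product of the individual probabilities. By Chebyshev's inequality, each of these is at least $1-|y_i|^2\ge e^{-2|y_i|^2}$. $\square$

**Lemma 2.4.** *Let $H$ be a finite set and $V\subseteq\mathbb R^H$ a subspace of dimension $r\ge1$. There are numbers $\lambda_j\in[0,1]$ with sum $r$ and unit vectors $u_j\in\mathbb R^r$ such that $v(\xi)=(\lambda_j\langle u_j,\xi\rangle)_{j\in H}$ maps $\mathbb R^r$ onto $V$ and*
$$\|v(\xi)\|_1\le\sqrt r\,|\xi|,\qquad|v_j(\xi)|\le\lambda_j\|v(\xi)\|_1.\tag{2.3}$$

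*Proof.* Lewis's theorem [10] for $p=1$ gives such a parametrization of $V$ with $\lambda_j\ge0$ and $\sum_j\lambda_j\langle u_j,\xi\rangle^2=|\xi|^2$. Taking traces gives $\sum_j\lambda_j=r$, and taking $\xi=u_j$ gives $\lambda_j\le1$. The first inequality in (2.3) is Cauchy–Schwarz. The second follows from $|\xi|^2\le|\xi|\,\|v(\xi)\|_1$. $\square$

## 3 Upper Bounds for a Well-Chosen Subspace

In this section $K=\{\nu\le1\}$ is a symmetric body and $1\le k\le\dim X$. The set $A=\{a\in X^*:a\le\nu\}$ is bounded, symmetric and convex, and it separates the points of $X$. By the Hahn–Banach theorem, each $g\in W^*$ with $\sup_{K\cap W}g=1$ has an extension $a\in A$. In view of Lemma 2.1, it suffices to bound $\|a\|/\|g\|$.

Call a tuple $(u_1,\dots,u_m)$ *admissible* for a symmetric convex set $D$ if $\sum_ic_iu_i\in D$ whenever $\sum_ic_i^2\le1$. Multiplication by a matrix with orthonormal rows preserves admissibility. By Cauchy–Schwarz, if $(u_1,\dots,u_m)$ is admissible and $a\in D$, then so is
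$$\Big(\sqrt{1-\tfrac1k}\,u_1,\dots,\sqrt{1-\tfrac1k}\,u_m,\ \tfrac1{\sqrt k}\,a\Big).\tag{3.1}$$
Put $\kappa=\frac1k(1-\frac1k)^{k-1}$, with $\kappa=1$ if $k=1$. Note that $ek\kappa>1$.

### 3.1 Hilbert Space Case

**Theorem 3.1.** *If $X$ is a Hilbert space, there is a $k$-dimensional subspace $W$ with $\tau(K,W)\le\sqrt{1+ek}$.*

*Proof.* Identify $X^*$ with $X$. Let $\Delta\in(0,\infty)$ be the supremum of the Gram determinants of $k$-tuples admissible for $A$. Choose such a tuple with Gram determinant at least $\Delta/(ek\kappa)$. After a rotation, its members $u_i$ are orthogonal, with norms $s_1\ge\dots\ge s_k>0$. Let $W$ be their span.

For $a\in A$, the tuple (3.1) with $m=k-1$ has Gram determinant at least $\kappa s_1^2\cdots s_{k-1}^2\operatorname{dist}(a,W)^2$. Hence $\operatorname{dist}(a,W)^2\le eks_k^2$.

Since $s_kB_W\subseteq A$, we have $K\cap W\subseteq s_k^{-1}B_W$. So $\sup_{K\cap W}g=1$ implies $\|g\|\ge s_k$. An extension $a\in A$ of $g$ therefore satisfies
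$$\|a\|^2=\|g\|^2+\operatorname{dist}(a,W)^2\le(1+ek)\|g\|^2.\qquad\square$$

### 3.2 Banach Space Case

**Theorem 3.2.** *If $X$ is a Banach space, there is a $k$-dimensional subspace $W$ with $\tau(K,W)\le ek+\sqrt{ek}$.*

*Proof.* Let $\Delta\in(0,\infty)$ be the supremum of $|\det(u_i(v_j))|$ over $k$-tuples $(u_i)$ admissible for $A$ and $(v_j)$ admissible for $B_X$. Choose a pair for which this quantity is at least $\Delta/\sqrt{ek\kappa}$. By the singular value decomposition, we may assume that $u_i(v_j)=s_i\delta_{ij}$ with $s_1\ge\dots\ge s_k>0$. Let $W=\operatorname{span}\{v_j\}$.

For $w=\sum_jc_jv_j$, we have $\nu(w)\ge(\sum_iu_i(w)^2)^{1/2}\ge s_k|c|\ge s_k\|w\|$. As before, $\sup_{K\cap W}g=1$ implies $\|g\|\ge s_k$.

Let $a\in A$ and $x\in B_X$. Apply (3.1) to $u_1,\dots,u_{k-1},a$ and to $v_1,\dots,v_{k-1},x$. Computing the resulting determinant gives
$$\Big|a(x)-\sum_{i<k}\frac{a(v_i)u_i(x)}{s_i}\Big|\le\frac{\Delta}{\kappa s_1\cdots s_{k-1}}\le eks_k.\tag{3.2}$$

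Next apply (3.1) to $v_1,\dots,v_k,x$, and let $G$ be the $k\times(k+1)$ matrix of the values of $u_1,\dots,u_k$ on this tuple. Multiply the tuple by a matrix with $k$ orthonormal rows whose span contains the rows of $G$. This shows that $\det(GG^T)\le\Delta^2$. By the Cauchy–Binet formula,
$$\sum_{i\le k}\frac{u_i(x)^2}{s_i^2}\le\frac{\Delta^2}{\kappa s_1^2\cdots s_k^2}\le ek.\tag{3.3}$$

Now let $a\in A$ extend $g$, where $\sup_{K\cap W}g=1$. Admissibility gives $\sum_ia(v_i)^2\le\|g\|^2$. Thus (3.2) and (3.3) yield $|a(x)|\le(ek+\sqrt{ek})\|g\|$. $\square$

## 4 Lower Bounds for All Subspaces

Both constructions use Lemma 2.2. We choose the $\theta_i$ so that, on any subspace of the relevant dimension, those with a large restriction cannot satisfy (2.2) by themselves.

### 4.1 Euclidean Space Case

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. For all positive integers $k$ and $n\ge k^2$, there is a symmetric body $K$ in Euclidean $\mathbb R^n$ such that*
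$$\tau(K,W)\ge c\sqrt k\quad\text{whenever}\quad k\le\dim W\le n/k.$$

*Proof.* Since $\tau\ge1$, we may assume that $k$ exceeds a large absolute constant. Put $L=2^{12}n/k$, so that $\sqrt n\le L\le n/100$. Let $\theta_1,\dots,\theta_N$ be independent standard Gaussian vectors in $\mathbb R^n$, where $N=\lfloor e^L\rfloor$. We claim that the following hold together with positive probability.

(a) $\frac12\sqrt n\le|\theta_i|\le2\sqrt n$ for all $i$.

(b) $\nu_0(x):=\max_i|\langle\theta_i,x\rangle|\ge\frac12\sqrt L\,|x|$ for all $x$.

(c) For every orthogonal projection $P$ of rank $d\le n/k$ and every set $I$ of indices,
$$\Big(\sum_{i\in I}|P\theta_i|^2\Big)^{1/2}\le\sqrt{dn}+3\sqrt{L\,\#I}.$$

Since $\sqrt{n-1}\le\mathbb E|\theta_i|\le\sqrt n$, Lemma 2.3 (i) with $u=\sqrt n/3$ shows that (a) fails with probability at most $2e^{L-n/18}$.

For (b), take a $1/(2\sqrt n)$-net of the unit sphere with at most $(1+4\sqrt n)^n$ points. For large $L$, a standard normal variable exceeds $\sqrt L$ with probability at least $e^{-2L/3}$. The probability that $\nu_0<\sqrt L$ somewhere on the net is thus at most $(1+4\sqrt n)^n\exp(-e^{L/3}/2)$. Outside this event, (a) gives $\nu_0\ge\sqrt L-1$ on the sphere.

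For (c), fix $d$ and $I$, and let $s=\#I\ge1$. Let $G$ be the matrix with columns $\theta_i$, $i\in I$. The function $F(G)=\max_{\operatorname{rank}P=d}\|PG\|_{HS}$ is 1-Lipschitz for the Hilbert–Schmidt norm and is at most $\sqrt d\,\|G\|_{op}$. Since $d\le L$, Lemma 2.3 (ii) gives $\mathbb EF\le\sqrt{dn}+\sqrt{Ls}$. By Lemma 2.3 (i), the bound in (c) fails for this $d$ and $I$ with probability at most $e^{-2Ls}$. So (c) fails with probability at most $n\sum_{s\ge1}e^{-Ls}$.

All three failure bounds tend to zero as $k\to\infty$, uniformly in $n\ge k^2$. This proves the claim. Fix vectors satisfying (a)–(c), and let $K$ be given by Lemma 2.2 with $|\cdot|_0=|\cdot|$ and $\eta=1/4$.

Let $W$ have dimension $d\in[k,n/k]$, and let $P$ be the orthogonal projection onto $W$. Put $H=\{i:|P\theta_i|>6\sqrt L\}$. For $I=H$, the last term in (c) is at most half the left side. Hence
$$\sum_{i\in H}|P\theta_i|^2\le4dn.$$
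Set $\rho=\sqrt{Ld}/8$ and $y_i=P\theta_i/\rho$ for $i\in H$. Then $|y_i|^2\le k/(16d)\le1/16$ and $\sum_{i\in H}|y_i|^2\le k/16\le d/16$.

Let $\xi$ be standard Gaussian in $W$. By Lemma 2.3 (iii), with probability at least $e^{-d/8}$ we have $|\langle\theta_i,\xi\rangle|\le\rho$ for all $i\in H$. On the other hand,
$$\mathbb P\big(|\xi|<\tfrac12\sqrt d\big)\le e^{3d/8}\,\mathbb Ee^{-3|\xi|^2/2}=e^{3d/8}2^{-d}<e^{-d/4}.$$
So some $w\in W$ satisfies $|w|\ge\frac12\sqrt d$ and $|\langle\theta_i,w\rangle|\le\rho$ for all $i\in H$.

By (b), $\nu_0(w)\ge2\rho$. Thus (2.2) forces $J$ to contain an index outside $H$. For this index, the definition of $J$ gives
$$\tau(K,W)\ge\frac{\frac12\sqrt n-\frac14}{6\sqrt L+\frac14}\ge\frac1{13}\sqrt{\frac nL}=\frac{\sqrt k}{832}.\qquad\square$$

### 4.2 Banach Space Case

We first isolate a finite-dimensional obstruction. In the application, the $a_j$ will be coordinates and the $b_j$ will be sign functionals.

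**Lemma 4.1.** *There is an absolute constant $k_0\ge1000$ such that, for integers $d\ge k\ge k_0$ and $t=100/k$, some $\eta(k,d)>0$ has the following property.*

*Let $E$ be a $d$-dimensional space and $H$ a nonempty finite set. For $j\in H$, let $a_j,b_j\in E^*$ and $\sigma_j\in[-1,1]^H$. Write*
$$a(w)=(a_j(w))_{j\in H},\qquad M(w)=\max_{j\in H}\big(|a_j(w)|+t|b_j(w)|\big).$$
*Then the following conditions cannot all hold with $0\le\eta\le\eta(k,d)$:*

(i) *$M$ is a norm on $E$.*

(ii) *For each $j\in H$ there is $w\in E$ with $M(w)\le2$, $\|a(w)\|_1\le1$ and $a_j(w)\ge t$.*

(iii) *$t\big(|b_j(w)|+\|a(w)\|_1-|\langle\sigma_j,a(w)\rangle|\big)\le(1+\eta)M(w)$ for all $j\in H$ and $w\in E$.*

*Proof.* Assume (i) and (ii), and apply Lemma 2.4 to $V=a(E)$, of dimension $r$. By (ii) and (2.3), $\lambda_j\ge t$ for each $j$. By (i), the $a_j$ and $b_j$ span $E^*$. Therefore
$$50\le td/2\le t\,\#H\le r\le d.\tag{4.1}$$

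Suppose (i)–(iii) can be satisfied for a sequence of values of $\eta$ tending to zero. By (4.1) we may assume that $H$ is fixed. By John's theorem we may identify $E$ with $\mathbb R^d$ so that $|\cdot|\le M\le\sqrt d\,|\cdot|$. The functionals, the $\sigma_j$ and the vectors in (ii) are then bounded, and a limit point satisfies (i)–(iii) with $\eta=0$. It is therefore enough to rule out $\eta=0$.

For $v\in V$, put
$$B(v)=\{j\in H:\ |v_j|\ge tr/4\ \text{ or }\ |\langle\sigma_j,v\rangle|\ge r/4\}.$$
Suppose that $a(w)=v$, that $\|v\|_1>r/2$, and that $j$ attains the maximum in $M(w)$. Then (iii) reads $t(\|v\|_1-|\langle\sigma_j,v\rangle|)\le|v_j|$, which forces $j\in B(v)$. Thus, whenever $\|v\|_1>r/2$, the set $B(v)$ is nonempty and
$$M(w)=\max_{j\in B(v)}\big(|v_j|+t|b_j(w)|\big),\qquad\forall w\in a^{-1}(v).\tag{4.2}$$

Now take $v=v(\xi)$, with $\xi$ standard Gaussian in $\mathbb R^r$. Then $\mathbb E\|v\|_1=r\sqrt{2/\pi}$. By (2.3) and Lemma 2.3 (i),
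$$\mathbb P(\|v\|_1\le r/2)\le e^{-r/25}.\tag{4.3}$$
Also by (2.3), each $\langle\sigma_j,v\rangle$ is a centred Gaussian variable of variance at most $r$.

*The case $r>d/2$.* Lemma 2.3 (iii), with $y_j=\lambda_ju_j/10$, gives $\mathbb P(\|v\|_\infty\le10)\ge e^{-r/50}$. Since $\#H\le r/t\le r^2$, the probability that $|\langle\sigma_j,v\rangle|\ge r/4$ for some $j$ is at most $2r^2e^{-r/32}$. As $r>k_0/2$, a sufficiently large $k_0$ ensures
$$e^{-r/50}>e^{-r/25}+2r^2e^{-r/32}.$$
Since $tr/4>10$, some $v$ has $\|v\|_1>r/2$ and $B(v)=\emptyset$. This is a contradiction.

*The case $r\le d/2$.* The inequalities of Markov and Chebyshev, together with (4.1), give
$$\mathbb E\,\#B(v)\le\frac4t+\frac{16\,\#H}{r}\le\frac{20}t\le\frac d5.$$
So $\#B(v)\ge d/2$ has probability at most $2/5$, while the probability in (4.3) is at most $e^{-2}$. Fix $v$ with $\|v\|_1>r/2$ and $\#B(v)<d/2$.

Since $\dim\ker a\ge d/2$, there is a nonzero $z\in\ker a$ with $b_j(z)=0$ for all $j\in B(v)$. By (4.2), $M$ is constant on a line in the direction $z$. This contradicts (i). $\square$

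**Theorem 4.2.** *Let $k\ge k_0$.*

(a) *There is a symmetric body $K$ in $\ell_1$ such that $\tau(K,W)\ge k/400$ whenever $k\le\dim W<\infty$.*

(b) *The same holds for a bounded symmetric body in $c_0$, under an equivalent norm depending on $k$. This body lies between two balls centred at the origin whose radii have ratio at most $k/80$.*

*Proof.* Put $t=100/k\le1/10$. Choose an integer $s_0\ge k$ such that
$$\sqrt s+1+\sqrt{2s\log(2s^6)}\le t^2s/2,\qquad\forall s\ge s_0.\tag{4.4}$$
Let $\eta_0$ be the least of $t^2/8$ and the numbers $\eta(k,d)$, $k\le d\le2s_0$. Choose an integer $q\ge s_0$ and $\eta\in(0,t)$ with $(1+1/q)/(1-\eta)\le1+\eta_0$. Put $h=q^2$.

For $x\in c_0$, let $[x]$ be the sum of the $h$ largest numbers $|x_i|$. This is an equivalent norm on $c_0$. Let $X$ be either $\ell_1$ or $(c_0,[\cdot])$. In both cases $[x]\le\|x\|$, and the coordinate vectors have norm one. For $S\subseteq\mathbb N$, let $x_S$ agree with $x$ on $S$ and vanish elsewhere.

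Enumerate as $\varphi_1,\varphi_2,\dots$ all sequences with exactly $h$ nonzero entries, each equal to $\pm1$. Regard them as functionals, so that $[x]=\max_j\varphi_j(x)$. Consider the functionals $\theta_j^\pm(x)=t\varphi_j(x)\pm x_j$, listed as a single sequence. They define the norm
$$\nu_0(x)=\sup_j\big(|x_j|+t|\varphi_j(x)|\big),\qquad\max\{\|x\|_\infty,t[x]\}\le\nu_0(x)\le(1+t)\|x\|.$$
The supremum is attained, because the upper limit of its terms is at most $t[x]$ and some term is at least $t[x]$.

Let $\nu$ and $K$ be given by Lemma 2.2 with this $\eta$ and with $|x|_0=(\sum_i2^{-i}x_i^2)^{1/2}$. In the $c_0$ case, $t\|x\|\le\nu(x)\le\frac54\|x\|$, which gives the assertion about the radii.

Suppose that $W$ has finite dimension $d\ge k$ and that $\tau(K,W)<k/400=1/(4t)$. Put
$$\beta_j=\max_{w\in B_W}|w_j|,\qquad H=\{j:\beta_j>t\}.$$
The set $H$ is finite because $B_W$ is compact in $c_0$.

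We have $\|\theta_j^\pm\|\ge1-t$ and $\|\theta_j^\pm|_W\|\le\beta_j+t$. If $\theta_j^\pm$ has its index in the set $J$ of Lemma 2.2, then $1-2t<(\beta_j+2t)/(4t)$, and so $j\in H$. Thus $H\ne\emptyset$, and (2.2) gives
$$(1-\eta)\nu_0(w)\le M(w):=\max_{j\in H}\big(|w_j|+t|\varphi_j(w)|\big)\le2\|w\|,\qquad\forall w\in W.\tag{4.5}$$
In particular, $M$ is a norm on $W$ and $d\le2\,\#H$.

Let $\#S\le q$ and $j\in H$, and put $T=S\cup\operatorname{supp}\varphi_j$. Since $h\le\#T\le h+q$,
$$|\varphi_j(w)|+\|w_S\|_1-|\varphi_j(w_S)|\le\|w_T\|_1\le(1+1/q)[w].$$
Combining this with $t[w]\le\nu_0(w)$ and (4.5), we obtain
$$t\big(|\varphi_j(w)|+\|w_S\|_1-|\varphi_j(w_S)|\big)\le(1+\eta_0)M(w),\qquad\forall w\in W.\tag{4.6}$$

*The case $\#H\le s_0$.* Here $k\le d\le2s_0$. Take $E=W$, $a_j(w)=w_j$ and $b_j=\varphi_j|_W$, and let $\sigma_j$ consist of the entries of $\varphi_j$ on $H$. Condition (i) of Lemma 4.1 holds by (4.5). Condition (ii) follows from the definition of $H$, from (4.5), and from $\|w_H\|_1\le[w]\le\|w\|$. Condition (iii), with $\eta_0$ in place of $\eta$, is (4.6) for $S=H$. This contradicts the lemma.

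*The case $\#H>s_0$.* Put $s=\min\{\#H,q\}\ge s_0$. We first find $S\subseteq H$ of size $s$ on which the sequences $\varphi_j$, $j\in H$, have at most $s^6$ distinct restrictions.

If $\#H\le s^6$, any $S$ will do. Otherwise $s=q$ and $h=s^2$, and we choose $S$ uniformly at random. The expected number of $j\in H$ for which $\operatorname{supp}\varphi_j$ meets $S$ in two or more points is at most
$$\#H\cdot\frac{h^2}2\cdot\frac{s^2}{(\#H)^2}=\frac{s^6}{2\,\#H}<1.$$
So some $S$ meets each of these supports at most once. It then carries at most $2s+1\le s^6$ restrictions.

For $l\in S$, choose $w^l\in B_W$ with $w^l_l>t$. Let $w=\sum_{l\in S}\varepsilon_lw^l$, with independent uniform signs. Then $M(w)\le2s$, and
$$\mathbb E\|w_S\|_1\ge\mathbb E\sum_{l\in S}\varepsilon_lw_l\ge ts.$$
Since $|\varphi_j(w^l_S)|\le1$, Lemma 2.3 (iv) gives
$$\mathbb E\max_{j\in H}|\varphi_j(w_S)|\le\sqrt{2s\log(2s^6)}.$$
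Split each $w^l$ into the part formed by its $h$ largest entries in modulus and a remainder. The first part has $\ell_2$-norm at most 1, and the remainder has supremum norm at most $1/h$. Hence $\mathbb E\|w\|_\infty\le\sqrt s+s/h\le\sqrt s+1$.

Apply (4.6) to an index $j$ attaining $M(w)$. It yields
$$t\|w_S\|_1\le\|w\|_\infty+t\max_{j\in H}|\varphi_j(w_S)|+2\eta_0s.$$
Taking expectations and using (4.4), we get $t^2s\le t^2s/2+t^2s/4$. This contradiction proves the theorem. $\square$

Combining the four theorems, and using $\tau\ge1$ for small $k$, we obtain the optimal orders.

**Corollary 4.1.** *Let $T_B(k)$ be the supremum of $\inf_{\dim W=k}\tau(K,W)$ over all symmetric bodies $K$ in Banach spaces of dimension at least $k$. Define $T_H(k)$ in the same way for Hilbert spaces, including the finite-dimensional ones. There is an absolute constant $c>0$ such that, for all $k\ge1$,*
$$c\sqrt k\le T_H(k)\le\sqrt{1+ek},\qquad ck\le T_B(k)\le ek+\sqrt{ek}.$$

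**Remark 4.1.** For $d$-dimensional subspaces of $\mathbb R^n$ with $d\le n<d^2$, Theorem 4.1 with $k=\lfloor n/d\rfloor$ gives a lower bound of order $\sqrt{n/d}$. We do not determine the true order in this range. Nor do we know whether the order $k$ for general norms is attained in finite-dimensional spaces.

Finally we turn to positive functionals. Let a Banach space $Z$ be ordered by a closed convex cone $C$, and let $Y$ be a closed subspace. Let $\alpha(C,Y)$ be the least $\alpha$ such that every positive functional of norm one on $Y$ has a positive extension to $Z$ of norm at most $\alpha$. This is the constant in [12, Theorem 4.3].

**Corollary 4.2.** *There is an absolute constant $c>0$ such that the following hold for every $k\ge k_0$.*

(a) *Euclidean $\mathbb R^{k^2+1}$ contains a pointed closed convex cone $C$, with an interior point $z_0$, such that $\alpha(C,Y)\ge c\sqrt k$ for every $(k+1)$-dimensional subspace $Y$ containing $z_0$.*

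(b) *Some Banach space isomorphic to $c_0$ contains a pointed closed convex cone $C$, with an interior point $z_0$, such that $\alpha(C,Y)\ge ck$ for every subspace $Y$ containing $z_0$ with $k<\dim Y<\infty$.*

*Proof.* Take $X$ and $K=\{\nu\le1\}$ from Theorem 4.1 with $n=k^2$, or from Theorem 4.2 (b). Dilating $K$ does not change $\tau(K,W)$, so we may assume that $K\subseteq B_X$. Give $Z=X\times\mathbb R$ the norm $(\|x\|^2+s^2)^{1/2}$. Put $C=\{(x,s):\nu(x)\le s\}$ and $z_0=(0,1)$. A subspace containing $z_0$ has the form $Y=W\times\mathbb R$.

Let $g\in W^*$ have norm one, and let $\gamma=\sup_{K\cap W}g\le1$. The functional $(w,s)\mapsto\gamma s-g(w)$ is positive on $Y$ and has norm at most $\sqrt2$. Each positive extension has the form $(x,s)\mapsto\gamma s-f(x)$, where $f$ extends $g$ and $\sup_Kf=\gamma$. Its norm is at least $\|f\|$. Lemma 2.1 now gives $\tau(K,W)\le\sqrt2\,\alpha(C,Y)$, and both assertions follow. $\square$
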